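# PILOT: Polynomial-Time Offline RL with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for offline reinforcement learning (RL) when the Bellman backups are computed by an unknown deep ReLU network. The algorithm, Pessimistic value Iteration with Learned One-step Targets (PILOT), uses no optimization oracle, allows any state distribution, and needs coverage of only the comparator policy. It uses the behavior policy's action probabilities and an observability condition: every neuron must be a nonnegative, unknown combination of expected statistics of the transition.

Two results underlie the guarantee. First, such networks can be learned at the parametric rate, with error polynomial in the depth and the product of spectral norms. Second, pessimism needs no uncertainty quantifier for the learned features. Small average error on the data suffices, however large the error is elsewhere.

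On this class, fixed kernels need exponential norm and pointwise confidence intervals need exponentially many samples. Under a standard cryptographic assumption, observability cannot simply be dropped. For polynomial networks, including Boolean circuits of any depth, we also remove the sign condition and the need for action probabilities.

## 1 Introduction

Offline RL learns a policy from a fixed log of episodes. The log rarely covers every policy, so a learner has to discount values that the data do not support. This is the principle of pessimism (Jin et al., 2021).

Carrying it out with neural networks is difficult. VIPeR (Nguyen-Tang & Arora, 2023) does so efficiently with ensembles trained on perturbed rewards. Its analysis, however, is in the neural tangent kernel regime, where the features stay at their initial values. Guarantees that allow general features to be learned rely on nonconvex optimization oracles. This leaves the question: *can offline RL under partial coverage be solved in polynomial time when the hidden layers of a deep network must be learned?*

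There are two obstacles. Learning a network from scalar rewards is cryptographically hard. Even one ReLU neuron admits no useful pointwise confidence intervals.

We overcome the first obstacle by using the next state as supervision. A weight-tied network is trained so that its prediction errors are nearly uncorrelated with its own inputs and outputs. Under observability, this one property recovers every hidden layer (Theorem 1).

We overcome the second by showing that the overestimation caused by bad features at step $h+1$ is absorbed by an ordinary last-layer penalty at step $h$ (Theorem 2). That result holds for any architecture and any training method.

Together they give Theorem 3. As far as we know, it is the first oracle-free polynomial-time guarantee for offline RL with unknown deep ReLU features under single-policy coverage.

## 2 Related Work

**Offline RL with function approximation.** Efficient algorithms are known for given linear features (Jin et al., 2021; Golowich & Moitra, 2024) and for kernels. The recent online algorithm of Fan (2026) also takes its features as given. For general classes, Xie et al. (2021) use a minimax oracle and measure realizability error under all admissible distributions. Jiang & Xie (2025) and Liu et al. (2026) describe the statistical landscape. Golowich et al. (2024) learn features online without an oracle, by selecting them from an explicit list.

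The result closest to Theorem 2 is REP-LCB (Uehara et al., 2022), which fits a low-rank transition model with a likelihood oracle. We borrow its idea of charging errors to the previous step, but need neither the model nor the oracle.

**Learning neural networks.** A single neuron can be learned under any input distribution (Kakade et al., 2011). Ge et al. (2019) learn two-layer networks with many outputs under symmetric inputs. Daniely (2026) learns deep hierarchies in which each label is a simple function of earlier labels, and is closest in spirit to our use of auxiliary targets. Here the hidden units are real-valued and appear only as unknown combinations of conditional means.

Appendix A.1 credits the remaining techniques.

## 3 Preliminaries

### 3.1 Episodic Markov decision processes (MDPs)

The MDP has horizon $H$, a countable state space $\mathcal S$, $A$ actions and rewards in $[0,1]$. A pair $x=(s,a)$ is encoded in $\mathbb R^d$ with $\|x\|\le1$. A constant coordinate supplies biases. Define
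$$(\mathbb P_hV)(x)=\mathbb E[V(s_{h+1})\mid x_h=x],\qquad \mathbb B_hV=r_h+\mathbb P_hV.$$
A policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$, return $J(\pi)$ and state-action distributions $d_h^\pi$.

**Offline regime.** The learner receives $K$ independent episodes, including $s_{H+1}$, from a Markov behavior policy $\mu$. Except in Theorem 4, it can evaluate $\mu_h(a|s)$. Let
$$\mathrm{SubOpt}(\hat\pi;\pi)=J(\pi)-J(\hat\pi),\qquad \kappa_\pi=\sup_{h,x}\frac{d_h^\pi(x)}{d_h^\mu(x)}.$$

**Notation.** Write $\|f\|_{\mu,h}^2=\mathbb E_{x\sim d_h^\mu}\|f(x)\|^2$. For matrices, $\|\cdot\|$ is the spectral norm. Time counts arithmetic operations. For bucket size $n$, feature dimension $N$, depth $D$ and confidence $\delta\in(0,1)$, put
$$\delta'=\frac{\delta}{7HD},\qquad \iota=\log\frac{14HKDN}{\delta},\qquad \zeta=5N\sqrt{\iota/n}.$$

### 3.2 Deep networks and probes

With $\sigma(\cdot)=\max\{\cdot,0\}$, a network of depth $D$ is
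$$z_0=0,\qquad z_\ell(x)=\sigma\big(W_\ell z_{\ell-1}(x)+U_\ell x\big),\qquad \ell\in[D].$$
Its widths are arbitrary, and $z=(z_1,\dots,z_D)$ lists all its neurons. For constants $B,L\ge1$, we assume that $\|U_\ell\|\le B$ and that every product of consecutive norms $\|W_\ell\|$ is at most $L$.

A *probe vector* is a known statistic $y=\psi_h(x_h,r_h,s_{h+1})$ with values in
$$\mathcal Y=\{v\in\mathbb R^m:v\ge0,\ \|v\|\le1\}.$$
For example, $y$ may be the rescaled next state. Its mean $\bar y(x)=\mathbb E[y\mid x_h=x]$ is unknown. Projection onto $\mathcal Y$ is a ReLU followed by normalization: $\Pi(v)=\sigma(v)/\max\{1,\|\sigma(v)\|\}$.

## 4 Algorithm

For a least-squares fit with features $\phi$ at points $x_i$, define the *leverage*
$$u(x)=\sup\Big\{\langle\theta,\phi(x)\rangle:\sum_i\langle\theta,\phi(x_i)\rangle^2\le1\Big\}.$$
With $\Lambda=\sum_i\phi(x_i)\phi(x_i)^\top$, this equals $\|\phi(x)\|_{\Lambda^+}$ on the range of $\Lambda$ and is infinite elsewhere. All fits use the minimum-norm solution.

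**Algorithm 1: Pessimistic value iteration.** The inputs are features $\phi_h$, penalties $w_h(x)\in[0,\infty]$, a multiplier $\beta$, and a separate bucket of $n$ episodes for each $h$. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. On the episodes of bucket $h$ with $w_h(x_h)\le1$, regress $r_h+\hat V_{h+1}(s_{h+1})$ on $\phi_h(x_h)$. Call the fit $\hat q_h$ and its leverage $u_h$.
2. Set $\Gamma_h=\min\{1,w_h+\beta u_h\}$.
3. Set $\hat Q_h=0$ where $\Gamma_h=1$. Elsewhere, let $\hat Q_h$ be $\hat q_h-H\Gamma_h$ clipped to $[0,H-h+1]$.
4. Let $\hat\pi_h$ be greedy for $\hat Q_h$, and set $\hat V_h=\max_a\hat Q_h(\cdot,a)$.

**Algorithm 2: Feature learning.** The input is $n$ pairs $(x_t,y_t)$. Identify $m\times(d+m)$ matrices with vectors. Set $S_0=0$, $\Sigma_0=I$, $\eta=1/(8n)$ and $T=4n^2$. For $t=1,\dots,n$:

1. Put $G_t=\Sigma_{t-1}^{-1}S_{t-1}$ and define a weight-tied network by
$$v_{t,1}(x)=0,\qquad v_{t,j+1}(x)=\Pi\big(v_{t,j}(x)-\eta G_t[x;v_{t,j}(x)]\big).$$
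2. Compute $Z_t=\frac1T\sum_{j=1}^T(v_{t,j}(x_t)-y_t)[x_t;v_{t,j}(x_t)]^\top$.
3. Update $S_t=S_{t-1}+Z_t$ and $\Sigma_t=\Sigma_{t-1}+Z_t\otimes Z_t$.

Return $\phi=\frac1{nT}\sum_{t\le n,\,j\le T}v_{t,j}$.

PILOT splits the episodes into $2H$ buckets of size $n=\lfloor K/(2H)\rfloor$. It learns each $\phi_h$ from its own bucket, so $N=m$. It then runs Algorithm 1 on the other buckets, with a threshold $\tau\in(0,1]$ and
$$w_h(s,a)=\begin{cases}0&\text{if }\mu_h(a|s)\ge\tau,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

## 5 Sub-optimality Analysis

### 5.1 ReLU networks

The unknown network may differ between steps $h$.

**Assumption 1 (Completeness).** For each $h$ there is a network as in Section 3.2 such that every $V:\mathcal S\to[0,H]$ satisfies $\mathbb B_hV=\langle\theta_V,z\rangle$ with $\|\theta_V\|\le HB$.

**Assumption 2 (Observability).** For this network, $z=C\bar y$ for an unknown, entrywise nonnegative matrix $C$ with $\|C\|_F\le B$.

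**Remark 1.** Assumption 1 is VIPeR's completeness condition with a deep network in place of the kernel class. Assumption 2 is a converse: each neuron is the one-step value of some nonnegative auxiliary reward. It is a substantial restriction.

For an example, take any network that includes a constant neuron, and any reward linear in $z$. Draw $s_{h+1}$ from a distribution $\nu_j$ with probability a small fixed multiple of neuron $j$, and from $\nu_0$ otherwise. Suppose each $\nu_j$ with $j\ge1$ has a probe that has positive mean under it and vanishes under the other components. Then both assumptions hold. This is the anchor condition of topic modeling (Arora et al., 2012). The learner need not know the anchors or the architecture.

**Definition 1.** Features $\phi_h$ are *$(\omega,M)$-complete*, with $M\ge1$, if for every $V:\mathcal S\to[0,H]$ there is a $\theta$ such that $\mathrm{err}_V=\mathbb B_hV-\langle\theta,\phi_h\rangle$ satisfies
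$$\|\mathrm{err}_V\|_{\mu,h}\le H\omega,\qquad |\mathrm{err}_V|\le HM\quad d_h^\mu\text{-almost surely}.$$

**Theorem 1 (Feature learning).** Under Assumptions 1 and 2, with probability at least $1-\delta/7$, Algorithm 2 returns $(\omega,2B^2)$-complete features at every step, where
$$\omega=12B^2DL^{3/2}\sqrt{m(d+m)\iota/n}.$$

**Theorem 2 (Pessimism from average accuracy).** In any MDP, let $\phi_h(x)\in\mathbb R^N$ be $(\omega,M)$-complete features, independent of the buckets of Algorithm 1. Use (1) and $\beta=\sqrt n\,(2\omega/\sqrt\tau+3M\zeta)$. With probability at least $1-5\delta/7$, every policy $\pi$ satisfies
$$\mathrm{SubOpt}(\hat\pi;\pi)\le 8H^2\sqrt{\kappa_\pi N}\Big(\frac{\omega}{\sqrt\tau}+M\zeta\Big)+\mathrm{Rare}_\tau(\pi),$$
where
$$\mathrm{Rare}_\tau(\pi)=H\sum_h\Pr\nolimits_\pi\big(\mu_h(a_h|s_h)<\tau\big)\le\kappa_\pi AH^2\tau.$$

**Theorem 3 (Main result).** Under Assumptions 1 and 2, PILOT with these parameters runs in time $\mathrm{poly}(K,A,d,m)$, as does its output policy. With probability at least $1-\delta$, every policy $\pi$ satisfies
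$$\mathrm{SubOpt}(\hat\pi;\pi)\le\tilde O\left(H^{5/2}B^2DL^{3/2}\,m\sqrt{\frac{\kappa_\pi(d+m)}{\tau K}}\right)+\mathrm{Rare}_\tau(\pi).$$
In particular, suppose $\kappa_{\pi^*}\le\kappa$ and $\varepsilon\le1$. With $\tau=\varepsilon/(2\kappa AH^2)$, PILOT finds an $\varepsilon$-optimal policy from
$$K=\tilde O\big(\kappa^2AH^7B^4D^2L^3m^2(d+m)/\varepsilon^3\big)$$
episodes.

**Remark 2.** The rate is $K^{-1/2}$ against any covered policy whose actions have behavior probability at least a fixed $\tau$. Other policies may still reach states that are exponentially rare in the data, so (1) alone does not control distribution shift. The factor $L$ is polynomial for logarithmic depth with bounded spectral norms, and for any depth if $\|W_\ell\|\le1+O((\log D)/D)$.

| Work | Features | Oracle | Approximation required |
|---|---|---|---|
| Jin et al. (2021) | given, linear | none | everywhere |
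| VIPeR | fixed kernel | none | everywhere |
| Xie et al. (2021) | general class | minimax | all admissible distributions |
| Uehara et al. (2022) | learned, low rank | likelihood | realizable model |
| **Theorem 2** | any trained network | none after training | on average over the data |
| **Theorem 3** | unknown deep ReLU | none | Assumptions 1 and 2 |

### 5.2 Polynomial networks

Polynomial layers allow signed readouts and an unknown behavior policy.

**Assumption 3.** For each $h$ there are polynomial maps $f_\ell$ of degree at most $q\ge1$, with $z_0=0$ and $z_\ell(x)=f_\ell(x,z_{\ell-1}(x))$, such that:

1. Every $V:\mathcal S\to[0,H]$ has $\mathbb B_hV=\langle\theta_V,z_D\rangle$ with $\|\theta_V\|\le H$.
2. $z_\ell=C_\ell\bar y$ with $\|C_\ell\|\le B$ and entries of any sign.
3. $\|f_\ell(x,z_{\ell-1}(x)+v)-z_\ell(x)\|\le L_\ell\|v\|$ for $\|v\|\le1$, and products of consecutive $L_\ell$ are at most $L$.

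Put $N=\binom{d+m+q}{q}$, $n=\lfloor K/(H(D+1))\rfloor$ and $\alpha=4DL^2B\zeta\sqrt n$. At each step $h$, replace Algorithm 2 by the following procedure.

Start from $\hat y_0=0$ and $w^{(0)}=0$. For $\ell=1,\dots,D$, take a fresh bucket and keep its points with $w^{(\ell-1)}\le1$. Regress $y$ on all monomials of degree at most $q$ in $(x,\hat y_{\ell-1}(x))$. Call the fit $\hat y_\ell$ and its leverage $u^{(\ell)}$, and set $w^{(\ell)}=w^{(\ell-1)}+\alpha u^{(\ell)}$. Finally, run Algorithm 1 with $\phi_h=\hat y_D$, $w_h=w^{(D)}$ and $\beta=2\alpha$.

**Theorem 4.** Under Assumption 3, this procedure takes $\mathrm{poly}(K,A,N)$ time and never evaluates $\mu$. With probability at least $1-\delta$, every policy $\pi$ satisfies
$$\mathrm{SubOpt}(\hat\pi;\pi)\le28H^2D^2L^2B\sqrt{\kappa_\pi N}\,\zeta=\tilde O\big((HD)^{5/2}L^2BN^{3/2}\sqrt{\kappa_\pi/K}\big).$$

**Remark 3.** If $\bar y$ is affine in the hidden units and one probe is constant, condition 2 is a quantitative full-column-rank condition.

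Every NOR circuit, with $J$ gates and any depth $D$, satisfies condition 3 with $q=6$ and $L\le e$. Let each layer copy the earlier gates and compute a new gate as $3p^2-2p^3$, where $p=(1-a)(1-b)$ and $a,b$ are its inputs. A perturbation with $\|v\|\le1/3$ changes each new gate by at most $45\|v\|^2$. After $z$ is scaled by $45D\sqrt J$ or more, $L_\ell\le1+1/D$.

## 6 Separations

**Theorem 5.** There are families of MDPs satisfying Assumptions 1 and 2, with $H=1$, uniform behavior policy, $\kappa_{\pi^*}\le2$, $k$-bit initial states and all parameters polynomial in $k$, for which the following hold.

**(a) Uncertainty quantifiers.** Suppose a method outputs intervals that contain the mean reward at all inputs with probability at least $0.9$, on every instance. If $K\le e^{k/8}/10$, their expected length under the data distribution is at least $0.7$ on some instance.

**(b) Kernels.** Suppose a fixed feature map of norm at most one approximates every reward in the family within $1/4$ in $\|\cdot\|_{\mu,1}$. Then some coefficient vector has norm at least $2^{k/2}/4$.

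**(c) Learning from values.** Assume pseudorandom functions exist in $\mathrm{NC}^1$, as follows from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004). Then every polynomial-time algorithm that ignores $s_2$ has worst-case expected sub-optimality at least $1/2-o(1)$. This includes fitted value iteration with any efficient learner, since $V_2=0$. Without Assumption 2, the bound holds for every polynomial-time algorithm.

PILOT solves each family that satisfies both assumptions in polynomial time.

## 7 Conclusion

When transitions reveal the hidden units in expectation, deep networks can be learned and used for offline RL under partial coverage in polynomial time. This does not cover every neural MDP, which Theorem 5(c) rules out. Our assumptions are incomparable with VIPeR's: it allows adaptively collected data and selects actions faster. We do not claim that our polynomial factors are optimal. ReLU networks with signed readouts remain open.

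## A Proofs of Theorems 1–3

### A.1 Technical review and proof overview

Algorithm 2 is a second-order form of defensive forecasting (Vovk et al., 2005). Replacing a fixed-point computation by no-regret iterates follows Zhang et al. (2025) and Farina & Perdomo (2026). Gollakota et al. (2023) use calibration to learn one neuron, and Winston & Kolter (2020) describe ReLU networks through monotone operators. We use these ideas to obtain a recursion for the squared error of each layer that loses only the factor $\|W_\ell\|^2$.

In Theorem 2, we apply completeness to $\min\{\hat V_{h+1},V^{\hat\pi}_{h+1}\}$, a function the algorithm never computes. The overestimation at step $h$ is then bounded by the approximation error at that step alone.

The restriction to likely actions follows Fujimoto et al. (2019). The abstention in Theorem 4 is in the spirit of Li et al. (2008). Parts (a) and (b) of Theorem 5 adapt familiar constructions (Dong et al., 2021; Daniely & Malach, 2020), and part (c) is the standard pseudorandomness argument.

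### A.2 Proof of Theorem 1

Fix $h$. Let $\Phi_t=\langle S_t,\Sigma_t^{-1}S_t\rangle$ and $\bar\Phi=4m(d+m)\iota$.

**Step 1: $\Phi_t\le\bar\Phi$ for all $t\le n$.** We use induction on $t$. Since $\Sigma_{t-1}\succeq I$, we have $\|G_t\|_F^2\le\Phi_{t-1}\le\bar\Phi$. Write $v_j=v_{t,j}(x_t)$ and $g_j=G_t[x_t;v_j]$. As $y_t\in\mathcal Y$,
$$\|v_{j+1}-y_t\|^2\le\|v_j-y_t\|^2-2\eta\langle g_j,v_j-y_t\rangle+2\eta^2\bar\Phi.$$
Summing over $j$ gives
$$a_t:=\langle G_t,Z_t\rangle=\frac1T\sum_j\langle g_j,v_j-y_t\rangle\le\frac1{2\eta T}+\eta\bar\Phi=\frac1n+\frac{\bar\Phi}{8n}.$$
Put $b_t=\langle Z_t,\Sigma_{t-1}^{-1}Z_t\rangle$. The Sherman–Morrison formula gives
$$\Phi_t-\Phi_{t-1}=\frac{2a_t+b_t-a_t^2}{1+b_t}\le2\max\{a_t,0\}+\log(1+b_t).$$
The diameter of $\mathcal Y$ is at most $\sqrt2$, so $\|Z_t\|_F\le2$. Therefore
$$\sum_{i\le t}\log(1+b_i)=\log\det\Sigma_t\le m(d+m)\log(1+4n)\le\bar\Phi/4.$$
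It follows that $\Phi_t\le2+\bar\Phi/2\le\bar\Phi$.

**Step 2: one test for each layer.** Let $C_\ell$ be the block of $C$ for layer $\ell$, with $C_0=0$. Define
$$\Theta=C_\ell^\top\,[\,-U_\ell,\ C_\ell-W_\ell C_{\ell-1}\,],\qquad X_t=\langle\Theta,Z_t\rangle,\qquad\lambda=\frac1{32LB^2}.$$
Then $\|\Theta\|_F\le3LB^2$ and $|\lambda X_t|\le1/2$. Put $Y_t=\lambda X_t-\lambda^2X_t^2$. Completing the square gives
$$\sum_tY_t=\lambda\langle\Theta,S_n\rangle-\lambda^2\langle\Theta,\Sigma_n\Theta\rangle+\lambda^2\|\Theta\|_F^2\le\bar\Phi/4+1.$$
Also, $e^{-Y_t}\le1-Y_t+Y_t^2\le1-\lambda X_t+4\lambda^2X_t^2$. Let $\mathbb E_t$ condition on the first $t-1$ samples. Then
$$\mathbb E\exp\Big(\sum_t\big(\mathbb E_t[\lambda X_t-4\lambda^2X_t^2]-Y_t\big)\Big)\le1.$$
By Markov's inequality, with probability at least $1-\delta'$,
$$\sum_t\mathbb E_t[\lambda X_t-4\lambda^2X_t^2]\le\bar\Phi/4+1+\iota\le\bar\Phi/2.$$

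Now fix the training data. Draw a fresh pair $(x,y)$ and a uniform index $(t,j)$. Put $v=v_{t,j}(x)$ and $X=\langle\Theta,(v-y)[x;v]^\top\rangle$. The function $v_{t,j}$ depends only on the first $t-1$ samples. Jensen's inequality over $j$ therefore gives
$$\mathbb E[X-4\lambda X^2]\le\frac{\bar\Phi}{2\lambda n}.\tag{2}$$

**Step 3: the ReLU inequality.** Define
$$e_\ell=C_\ell v-z_\ell(x),\qquad \epsilon_\ell^2=\mathbb E\|e_\ell\|^2,\qquad g=e_\ell-W_\ell e_{\ell-1}.$$
Let $\xi=W_\ell z_{\ell-1}(x)+U_\ell x$ be the pre-activation. Since $z_\ell-\xi=\sigma(-\xi)$,
$$X=\big\langle C_\ell(v-y),\ g+\sigma(-\xi)\big\rangle.$$

Consider a coordinate where $\xi<0$. There $C_\ell y$ is nonnegative with conditional mean zero, so it vanishes almost surely. Hence
$$X=\langle C_\ell(v-y),g\rangle+p,\qquad p:=\langle C_\ell v,\sigma(-\xi)\rangle\in[0,2LB^2].$$
This gives $X^2\le4B^2\|g\|^2+4LB^2p$, and so $4\lambda X^2\le(\|g\|^2+p)/2$. On the other hand,
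$$\mathbb E[X\mid x,v]=\langle e_\ell,g\rangle+p=\tfrac12\big(\|g\|^2+\|e_\ell\|^2-\|W_\ell e_{\ell-1}\|^2\big)+p.$$
Substituting both into (2) yields
$$\epsilon_\ell^2\le\|W_\ell\|^2\epsilon_{\ell-1}^2+32LB^2\bar\Phi/n,\qquad\epsilon_0=0.$$

**Step 4: conclusion.** Take a union bound over the $HD$ pairs $(h,\ell)$. Unrolling the recursion and applying Jensen's inequality to $\phi=\mathbb E_{t,j}v_{t,j}$ gives
$$\|C\phi-z\|_{\mu,h}^2\le\sum_\ell\epsilon_\ell^2\le128D^2L^3B^2m(d+m)\iota/n.$$
Given $V$, take $\theta=C^\top\theta_V$. Then $\mathrm{err}_V=\langle\theta_V,C(\bar y-\phi)\rangle$ has norm at most $H\omega$ and magnitude at most $2HB^2$. ∎

### A.3 Proof of Theorem 2

Define
$$\underline V_h=\min\{\hat V_h,V_h^{\hat\pi}\},\qquad\Delta_h=\hat V_h-\underline V_h.$$
Both take values in $[0,H]$. The functions at step $h+1$ are independent of bucket $h$.

Condition on the later buckets and apply Lemma D.1 on $R_h=\{\mu_h(a|s)\ge\tau\}$. We use part (a) for $\mathbb P_h\Delta_{h+1}/H$ and for the two functions $|\mathrm{err}_V|/(HM)$ with $V\in\{\underline V_{h+1},\hat V_{h+1}\}$. We also use parts (c) and (d), with $b=H$. Over all steps, these events fail with probability at most $5H\delta'$.

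**Step 1: overestimation.** We show by backward induction that
$$\|\Delta_h\|_{\mu,h}\le H\omega/\sqrt\tau.\tag{3}$$
We have $\Delta_{H+1}=0$. The data are trajectories, so Jensen's inequality and the induction hypothesis give $\|\mathbb P_h\Delta_{h+1}\|_{\mu,h}\le H\omega/\sqrt\tau$.

Let $F$ be the linear approximation of $\mathbb B_h\underline V_{h+1}$ from Definition 1, with error $\mathrm{err}$. Then
$$\mathbb B_h\hat V_{h+1}-F=\mathbb P_h\Delta_{h+1}+\mathrm{err}.$$
In the empirical norm of Lemma D.1, part (a) gives
$$\|\mathbb B_h\hat V_{h+1}-F\|_n+H\zeta\le H\big(\omega/\sqrt\tau+\omega+(M+2)\zeta\big)\le H\beta/\sqrt n.$$
By part (d), wherever $\Gamma_h<1$,
$$\hat q_h-H\Gamma_h\le F\le\mathbb B_h\underline V_{h+1}+|\mathrm{err}|\le Q_h^{\hat\pi}+|\mathrm{err}|.$$
The right side is nonnegative, so clipping preserves the bound. Elsewhere, $\hat Q_h=0\le Q_h^{\hat\pi}$. Consequently,
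$$\Delta_h(s)^2\le\sum_{a:\,\mu_h(a|s)\ge\tau}\mathrm{err}(s,a)^2\le\frac1\tau\sum_a\mu_h(a|s)\,\mathrm{err}(s,a)^2.$$
Taking expectations proves (3). In particular, $\mathbb E\hat V_1(s_1)-J(\hat\pi)\le H\omega/\sqrt\tau$.

**Step 2: underestimation.** Apply part (d) to the linear approximation of $\mathbb B_h\hat V_{h+1}$. Since $0\le\mathbb B_h\hat V_{h+1}\le H-h+1$, we obtain
$$\mathbb B_h\hat V_{h+1}-\hat Q_h\le|\mathrm{err}_{\hat V_{h+1}}|+2H\,\mathbf 1_{R_h}\min\{\beta u_h,1\}+H\,\mathbf 1_{R_h^c}.$$
Greediness and telescoping give, for every $\pi$,
$$J(\pi)-\mathbb E\hat V_1(s_1)\le\sum_h\mathbb E_\pi\big[(\mathbb B_h\hat V_{h+1}-\hat Q_h)(x_h)\big].\tag{4}$$
Now use $\mathbb E_\pi|f(x_h)|\le\sqrt{\kappa_\pi}\|f\|_{\mu,h}$ and part (c). The right side of (4) is at most
$$H^2\sqrt{\kappa_\pi N}\,\big(5\omega/\sqrt\tau+8M\zeta\big)+\mathrm{Rare}_\tau(\pi).$$
Adding Step 1 proves the bound. Finally, $d_h^\mu(R_h^c)\le A\tau$, which gives the estimate for $\mathrm{Rare}_\tau(\pi)$. ∎

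### A.4 Proof of Theorem 3

Condition on the features of Theorem 1 and apply Theorem 2 with $N=m$ and $M=2B^2$. Since $M\zeta\le\omega$, the sub-optimality is at most
$$16H^2\omega\sqrt{\kappa_\pi m/\tau}+\mathrm{Rare}_\tau(\pi).$$
Substituting $\omega$, $n$ and $\tau$ gives both bounds.

One evaluation of $\phi_h$ costs $O(n^3m(d+m))$ operations. Algorithm 1 makes $O(KA)$ evaluations, and selecting an action makes $A$. The remaining work is linear algebra in dimension at most $m(d+m)$. ∎

## B Proof of Theorem 4

Fix $h$ and define
$$R_\ell=\{w^{(\ell)}\le1\},\quad \hat z_\ell=C_\ell\hat y_\ell,\quad e_\ell=\|\hat z_\ell-z_\ell\|,\quad \epsilon_\ell=\|e_\ell\mathbf 1_{R_\ell}\|_{\mu,h},$$
with $\hat z_0=0$. Let $\rho_0=\zeta$ and $\rho_\ell=L_\ell\rho_{\ell-1}+3B\zeta$. Then $\rho_\ell\le\bar\rho:=4DLB\zeta$ and $\alpha=L\sqrt n\bar\rho$. We use $4D+3$ events from Lemma D.1 per step, so the total failure probability is at most $\delta$.

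**Step 1: hidden layers.** We prove by induction that
$$e_\ell\le w^{(\ell)}\ \text{ on }R_\ell,\qquad\epsilon_\ell+\zeta\le\rho_\ell.\tag{5}$$
Both claims hold for $\ell=0$.

By linearity, $\hat z_\ell$ is the least-squares fit to the labels $C_\ell y$. The function $F(x)=f_\ell(x,\hat z_{\ell-1}(x))$ is linear in the monomials used at stage $\ell$. On $R_{\ell-1}$ we have $e_{\ell-1}\le1$, and hence $\|F-z_\ell\|\le L_\ell e_{\ell-1}$.

Parts (a) and (d), with $b=B$, now give
$$\|e_\ell\|_n\le L_\ell\rho_{\ell-1}+B\zeta,\qquad\|\hat z_\ell(x)-F(x)\|\le\sqrt n\,\bar\rho\,u^{(\ell)}(x).$$
Thus $e_\ell\le L_\ell e_{\ell-1}+\sqrt n\bar\rho\,u^{(\ell)}$ on $R_\ell$. The sets $R_\ell$ are nested, so unrolling gives $e_\ell\le\alpha\sum_{j\le\ell}u^{(j)}=w^{(\ell)}$ there.

Write $\phi_i$ for the monomials of stage $\ell$. The function $e_\ell^2$ lies in the span of the $\phi_i\phi_j$, the $\bar y_i\phi_j$ and $\|z_\ell\|^2$. This space has dimension at most $3N^2$ and is fixed before the bucket is drawn. Since $e_\ell\le1$ on $R_\ell$, part (b) gives
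$$\epsilon_\ell\le\|e_\ell\|_n+\zeta\le\rho_\ell-\zeta.$$
This proves (5).

**Step 2: values.** For $V=\hat V_{h+1}$, the function $\langle\theta_V,\hat z_D\rangle$ is linear in $\phi_h$ and within $He_D$ of $\mathbb B_hV$. Parts (a) and (d) show that, wherever $\Gamma_h<1$,
$$|\hat q_h-\mathbb B_hV|\le H\big(w^{(D)}+2\sqrt n\bar\rho\,u_h\big)\le H\Gamma_h.$$
Therefore $0\le\mathbb B_h\hat V_{h+1}-\hat Q_h\le2H\Gamma_h$ everywhere. The lower inequality gives $\hat V_1\le V_1^{\hat\pi}$ by backward induction.

Considering the first stage at which $w^{(\ell)}$ exceeds one shows that
$$\Gamma_h\le\sum_{\ell=1}^D\mathbf 1_{R_{\ell-1}}\min\{\alpha u^{(\ell)},1\}+\mathbf 1_{R_D}\min\{\beta u_h,1\}.$$
By part (c),
$$\|\Gamma_h\|_{\mu,h}\le(D+2)\alpha\sqrt{N/n}+(D+1)\zeta\le14D^2L^2B\sqrt N\zeta.$$
Inequality (4) completes the bound. The computation consists of $H(D+1)$ regressions in dimension at most $N$ and evaluations of their fits. ∎

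## C Proof of Theorem 5

**(a)** Use one action and a constant next state. Let $s$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $x=(s,1)/\sqrt2$. The reward is either zero or $\sigma(2\langle w,s\rangle-1)$, for a point $w$ of the same cube. Take the neurons $(r,1)$ and probes $(r,1)/\sqrt2$. Both assumptions hold with $D=1$ and $B=4$.

By Hoeffding's inequality, under any $w$ the data contain a nonzero reward with probability at most $Ke^{-k/8}\le0.1$. So under the zero reward, the interval at $s=w$ contains $1$ with probability at least $0.8$. It contains $0$ with probability at least $0.9$. Its expected length is therefore at least $0.7$, for every $w$.

**Construction for (b) and (c).** Let $s\in\{0,1\}^k$ and $a\in\{0,1\}$ be uniform, and let $x=(s,a,1)/\sqrt{k+2}$. Set $r=\mathbf 1\{a=F(s)\}$ with $F\in\mathrm{NC}^1$.

Write $r$ as a NOR formula of depth $O(\log k)$, and use $\mathrm{NOR}(b,b')=\sigma(1-b-b')$. Arrange the gates in layers by distance from the root, with inputs entering through $U_\ell$. Each gate feeds at most one other, so $\|W_\ell\|\le\sqrt2$ and $L=\mathrm{poly}(k)$.

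Add a constant neuron, and let $J$ be the number of neurons. Draw $j\in[J]$ uniformly. Set $s_2=j$ if neuron $j$ equals one, and $s_2=0$ otherwise. Use the probes $\mathbf 1\{s_2=j\}$. Then $z=J\bar y$, and every backup is linear in $z$ with polynomially bounded coefficients.

**(b)** Let $F$ range over the $2^k$ parities. The functions $\chi_F=2r-1$ are orthonormal, and $\mathbb E[r\chi_F]=1/2$. Suppose a feature map $g$ achieves error $1/4$ with coefficients of norm at most $b$. Then $\|\mathbb E[g\chi_F]\|\ge1/(4b)$ for every $F$. Bessel's inequality gives $2^k/(16b^2)\le1$.

**(c)** Let $F$ be pseudorandom. With oracle access to $F$, simulate the observations $(s,a,r)$ and run the algorithm. Test whether its policy chooses $F(s)$ at a fresh state. For a truly random function, the test succeeds with probability at most $1/2+K2^{-k}$. The expected return for a pseudorandom function is therefore at most $1/2+o(1)$, while $J(\pi^*)=1$.

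Making $s_2$ constant preserves Assumption 1. The same simulation then applies to every algorithm. ∎

## D Support Lemmas

We use two published inequalities.

- **Pinelis (1994).** Hilbert-space martingale differences with $\|\xi_i\|\le b_i$ satisfy
$$\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ib_i^2}\Big).$$
- **Vapnik and Chervonenkis** (see Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $v$, with probability at least $1-\delta'$, every set $E$ in the class satisfies
$$\nu(E)-\nu_n(E)\le2\sqrt{\nu(E)\,\frac{v\log(2n+1)+\log(4/\delta')}{n}}.$$

**Lemma D.1.** Let $(x_i,Y_i)_{i\le n}$ be i.i.d., with $x_i\sim\nu$, $\mathbb E[Y_i\mid x_i]=z(x_i)$ and $\|Y_i-z(x_i)\|\le2b$. Fix a set $R$ and features $\phi$ of dimension at most $N$. Let $\hat z$ and $u$ be the least-squares fit and leverage computed from the points in $R$. Write
$$\|f\|_n^2=\frac1n\sum_{i:\,x_i\in R}\|f(x_i)\|^2,\qquad\|f\|_\nu^2=\mathbb E_\nu[\mathbf 1_R\|f\|^2].$$
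Each statement below holds with probability at least $1-\delta'$.

**(a)** For a fixed $f$ with values in $[0,1]$ almost surely, $\|f\|_n\le\|f\|_\nu+\zeta$.

**(b)** For a fixed function space $\mathcal V$ of dimension at most $3N^2$, every $f\ge0$ with $f^2\in\mathcal V$ satisfies $\|f\wedge1\|_\nu\le\|f\wedge1\|_n+\zeta$.

**(c)** For every $\beta>0$, $\|(\beta u)\wedge1\|_\nu\le\beta\sqrt{N/n}+\zeta$.

**(d)** For every $F$ linear in $\phi$, put $\rho=\|F-z\|_n+b\zeta$. Then $\|\hat z-z\|_n\le\rho$, and $\|\hat z(x)-F(x)\|\le\sqrt n\,\rho\,u(x)$ wherever $u(x)<\infty$.

*Proof.* (a) Apply Bernstein's inequality to $\mathbf 1_Rf^2$, whose variance is at most its mean. This gives $\|f\|_n^2\le(\|f\|_\nu+\sqrt{\iota/n})^2$.

(b) The sets $E_t=\{\mathbf 1_Rf^2>t\}$ form a class of VC dimension at most $3N^2+1$. The Vapnik–Chervonenkis inequality gives $\sqrt{\nu(E_t)}\le\sqrt{\nu_n(E_t)}+\zeta$. Take the $L^2$ norm over $t\in[0,1]$ and use Minkowski's inequality.

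(c) Apply (b) to $\beta\|\phi\|_{(\Lambda+\lambda I)^{-1}}$, whose square is a quadratic form in $\phi$. Its empirical norm is at most $\beta\sqrt{N/n}$. Let $\lambda\downarrow0$ and use monotone convergence.

(d) Condition on the $x_i$ and identify functions with their matrices of values at the retained points. Let $\Xi$ be the noise matrix, and let $P$ project onto the column space of the features.

Apply Pinelis's inequality to $\Xi^\top o$ for each vector $o$ in an orthonormal basis of that space. A union bound gives $\|P\Xi\|_F\le2b\sqrt{2N\iota}\le b\zeta\sqrt n$. Since $PF=F$,
$$\hat z-z=(I-P)(F-z)+P\Xi,\qquad\hat z-F=P(z-F)+P\Xi.$$
Both therefore have empirical norm at most $\rho$. Applying the definition of leverage to each coordinate of $\hat z-F$ gives the pointwise bound. ∎
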